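\documentclass[11pt,aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tT}{\tilde{\mathsf{T}}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A short efficiency analysis of the random walk on a ring\\
with skew detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sakai and Hukushima obtained the spectrum of a random walk on a ring lifted
with the skew detailed balance condition, and compared its relaxation time and
worst-case asymptotic variance with those of the reversible walk. A short proof
of their results is given. After the standard Fourier reduction to $2\times2$
blocks, two identities that are visibly monotone in the wave number select the
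dominant modes. The comparison with the reversible walk then amounts to three
inequalities linear in the flip rate. It uses no eigenvector of the lifted
chain and needs no special treatment of nondiagonalizable points. It is proved
for even rings of at least six sites, hopping probability at most $1/2$, and a
two-parameter family of biases that contains both families of the original
work, apart from one point at which the walker cannot move. Three printed
boundary curves are corrected.
\end{abstract}

\maketitle

\section{Introduction}

A Markov-chain Monte Carlo method is useful to the extent that its chain
forgets the initial state quickly and produces weakly correlated samples. The
first property is measured by the relaxation time and the second by the
asymptotic variance. The classical algorithms~\cite{Metropolis,Hastings} obey
the detailed balance condition (DBC), and with local moves they typically
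explore the state space by diffusion.

Diaconis, Holmes, and Neal~\cite{DHN} and Chen, Lov\'asz, and Pak~\cite{CLP}
showed that diffusion can be overcome by lifting, in which the walker carries a
direction of motion. Turitsyn, Chertkov, and Vucelja~\cite{TCV} formulated
lifted chains through the skew detailed balance condition (SDBC). Sakai and
Hukushima~\cite{SH} built a general algorithm on the SDBC and solved it on a
ring of $\Omega$ sites. Their main result consists of the spectral
decomposition of this chain, the identification of its dominant eigenvalue and
its worst observable, the parameter regions in which it outperforms the
reversible walk, and the optimal parameters. At the optimum the relaxation time
is of order $\Omega$ instead of $\Omega^2$.

The derivation in Ref.~\cite{SH} constructs left and right eigenvectors in four
parameter regimes, one of which requires a Jordan basis. The asymptotic
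variance is written as a sum over these vectors, with coefficients that are
singular at the point of fastest relaxation. The choice of the dominant modes
and the boundaries of the regions are reported without the intermediate steps.

For the eigenvalues themselves, the shortest route we know is Fourier reduction
to $2\times2$ blocks, which goes back to Ref.~\cite{DHN}. Mallmin, Blythe, and
Evans~\cite{MBE} applied it to a continuous-time walker without backward steps.
They treated the nondiagonalizable blocks through their nilpotent part, and
found the fastest spatial relaxation where two eigenvalues merge. Robichon,
Monthus, and Krauth~\cite{RMK} described the same merging in discrete time on a
lifted path, and Gade and Overton~\cite{GO} studied the optimization of the
chain of Ref.~\cite{DHN}. Among more general results, Eberle and
L\"orler~\cite{EL} bounded relaxation times of continuous-time lifted walks up
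to constants, and Andrieu and Livingstone~\cite{AL} ordered the asymptotic
variances of lifted chains by their flip rates. We know of no later derivation
of the exact regions or of the worst-case variance of Ref.~\cite{SH}.

Here we take the Fourier reduction from these works and simplify the analysis
that follows it. Equation~(\ref{eq:mono1}) orders the blocks by spectral
radius, whether their eigenvalues are real or complex. The classical stability
test for a quadratic~\cite{Jury} then gives the boundaries. The asymptotic
variance is read from one entry of a $2\times2$ inverse, and
Eq.~(\ref{eq:mono2}) shows which mode maximizes it. The two families of biases
considered in Ref.~\cite{SH} are covered by a single computation, under
assumption~(\ref{eq:H}) below. Every step is proved in the text.

Section~\ref{sec:DBC} defines the reversible walk and the measures of
efficiency, and Sec.~\ref{sec:SDBC} gives the lifted walk and its eigenvalues.
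The two walks are compared in Sec.~\ref{sec:perf}, and Sec.~\ref{sec:sum}
concludes. The appendices contain two routine verifications and the explicit
boundary curves.

\section{Random Walk with the Detailed Balance Condition}
\label{sec:DBC}

\subsection{Measures of efficiency}

All transition matrices below are doubly stochastic, so the uniform
distribution is stationary. They act on functions, and $\langle f,f'\rangle$ is
the uniform average of $\bar ff'$. For such a matrix $\mathsf{P}$, let $\eta$
be the largest modulus of its eigenvalues after one copy of the eigenvalue $1$
is removed. The relaxation time is $\tau=-1/\log\eta$, with $\tau=\infty$ if
$\eta=1$.

For a real function $f$ and the stationary chain $(X^{(n)})$, the asymptotic
variance is
\begin{equation}
v(f,\mathsf{P})=\lim_{L\to\infty}L\,
\mathrm{var}\Big[\frac1L\sum_{n=1}^Lf(X^{(n)})\Big].
\end{equation}
Adding a constant to $f$ does not change it. Suppose that $f$ has mean zero and
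lies in a $\mathsf{P}$-invariant subspace on which $\I-\mathsf{P}$ is
invertible. Then we have the standard formula~\cite{Bremaud}
\begin{equation}
v(f,\mathsf{P})=2\langle f,(\I-\mathsf{P})^{-1}f\rangle-\langle f,f\rangle .
\label{eq:poisson}
\end{equation}
Appendix~\ref{app:var} verifies it in this form, which does not require
ergodicity.

\subsection{Reversible walk on a ring}

Let $\Omega\ge3$ and $0<\alpha<1$. The reversible walk $\T$ on
$\mathbb{Z}/\Omega\mathbb{Z}$ hops to each neighbor with probability $\alpha/2$
and otherwise stays. The plane waves
\begin{equation}
e_k(j)=e^{ij\theta_k},\qquad\theta_k=\frac{2\pi(k-1)}{\Omega},\qquad
k=1,\dots,\Omega,
\end{equation}
are orthonormal eigenfunctions with eigenvalues $1-\alpha(1-\cos\theta_k)$. Put
$g=\alpha(1-\cos\theta_2)$. For $\alpha\le1/2$ no eigenvalue is negative, so
$\eta=1-g$. By Eq.~(\ref{eq:poisson}), the maximum of
$v(f,\T)/\mathrm{var}[f]$ over nonconstant $f$ is $V=2/g-1$.

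\section{Random Walk with the Skew Detailed Balance Condition}
\label{sec:SDBC}

\subsection{Lifted walk}

The lifted walk of Ref.~\cite{SH} has states $(j,\varepsilon)$ with
$\varepsilon=\pm1$. For biases $\delta,\delta'\in[-1,1]$, set
\begin{equation}
a=\frac{(1+\delta)\alpha}4,\qquad b=\frac{(1-\delta')\alpha}4,\qquad
s=a+b,\qquad d=a-b,
\end{equation}
so that $|d|\le s$. With a flip rate $0\le\gamma\le1-s$ and the holding
probability $h=1-s-\gamma$, its transition matrix is given by
\begin{equation}
(\tT F)(j,\varepsilon)=hF(j,\varepsilon)+aF(j+\varepsilon,\varepsilon)
+bF(j-\varepsilon,\varepsilon)+\gamma F(j,-\varepsilon).
\end{equation}
A hop $j\to l$ at $\varepsilon=+1$ is as likely as the hop $l\to j$ at
$\varepsilon=-1$, which is the SDBC for the uniform distribution. Quantities
that refer to $\tT$ carry a tilde.

\subsection{Eigenvalues}

The $2\Omega$ functions $e_k(j)$ and $\varepsilon e_k(j)$ form an orthonormal
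basis. Since $ae^{i\varepsilon\theta}+be^{-i\varepsilon\theta}
=s\cos\theta+i\varepsilon d\sin\theta$, the matrix $\tT$ acts on the pair
$(e_k,\varepsilon e_k)$ as
\begin{equation}
\M_k=\begin{pmatrix}1-p_k&iq_k\\ iq_k&1-p_k-2\gamma\end{pmatrix},\qquad
p_k=s(1-\cos\theta_k),\quad q_k=d\sin\theta_k .
\label{eq:block}
\end{equation}

\begin{theorem}\label{th:spec}
For all parameters as above, the eigenvalues of $\tT$, counted with
multiplicity, are
\begin{equation}
\tl_k^\pm=1-p_k-\gamma\pm\sqrt{\gamma^2-q_k^2},\qquad k=1,\dots,\Omega .
\label{eq:eig}
\end{equation}
The labels $k$ and $\Omega+2-k$ give the same pair. The matrix $\tT$ fails to
be diagonalizable if and only if $\gamma=|q_k|>0$ for some $k$.
\end{theorem}

\begin{proof}
We have
\begin{equation}
\M_k=(1-p_k-\gamma)\I+\N_k,\qquad
\N_k=\begin{pmatrix}\gamma&iq_k\\ iq_k&-\gamma\end{pmatrix},\qquad
\N_k^2=(\gamma^2-q_k^2)\I .
\label{eq:square}
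\end{equation}
The traceless matrix $\N_k$ thus has eigenvalues $\pm\sqrt{\gamma^2-q_k^2}$,
and it is diagonalizable unless $\N_k^2=0\ne\N_k$.
\end{proof}

Equation~(\ref{eq:square}) also gives the eigenvectors
(Appendix~\ref{app:spec}), but they are not needed below.

\section{Performance Evaluation}
\label{sec:perf}

The comparison in Ref.~\cite{SH} is made for $\alpha=1/2$ and large even
$\Omega$, in the cases (A) $\delta=\delta'$ and (B) $\delta'=1$. We work under
the assumption
\begin{equation}
\Omega\ge6\ \text{is even},\qquad\alpha\le\frac12,\qquad0<s\le\frac\alpha2 .
\label{eq:H}
\end{equation}
The inequality $s\le\alpha/2$ means $\delta\le\delta'$, so it holds in both
cases. The inequality $s>0$ removes only $(\delta,\delta')=(-1,1)$. There the
position never changes, and both measures of efficiency are infinite.

We write $S=\sin^2(\pi/\Omega)$, $C=1-S$, $p=p_2$, $q=|q_2|$, and
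$\rho=|\tl_2^+|$. Thus
\begin{equation}
g=2\alpha S,\qquad p=2sS,\qquad q^2=4d^2SC .
\label{eq:pq}
\end{equation}
Under~(\ref{eq:H}) we have $q\le s\le1/4$, $0<p\le1/8$, and $g\ge2p$.

\subsection{Convergence rate}

\subsubsection{Reduction to three eigenvalues}

\begin{theorem}\label{th:three}
For even $\Omega\ge4$ and all parameters of Sec.~\ref{sec:SDBC},
\begin{equation}
\tilde\eta=\max\{1-2\gamma,\ \rho,\ 2s+2\gamma-1\}.
\label{eq:three}
\end{equation}
The first and last entries are $\tl_1^-$ and $-\tl_{\Omega/2+1}^-$.
\end{theorem}

\begin{proof}
In terms of $c=\cos\theta_k$, the eigenvalues of a block are $\mu\pm\sqrt D$
with $\mu=h+sc$ and $D=\gamma^2-d^2+d^2c^2$. Let $R=\re\sqrt D\ge0$. For either
sign of $D$, the square of the larger modulus is
\begin{equation}
\mu^2-D+2R(R+|\mu|)
=(h^2+d^2-\gamma^2)+2hs\,c+(s^2-d^2)c^2+2R(R+|h+sc|).
\label{eq:mono1}
\end{equation}
No term on the right decreases when $c$ is replaced by $|c|$, or when $c\ge0$
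is increased. As $\Omega$ is even, every block with $\theta_k\ne0,\pi$ has
$|c|\le\cos\theta_2$. The largest modulus among these blocks therefore occurs
at $k=2$. It equals $\rho$, because $\mu\ge0$ there. Moreover,
$\re\sqrt{\gamma^2-q^2}\ge\gamma-q$ gives
\begin{equation}
\rho\ge\re\tl_2^+\ge1-p-q\ge1-2s .
\label{eq:lower}
\end{equation}
Apart from $\tl_1^+=1$, the blocks with $\theta_k=0,\pi$ contribute
$1-2\gamma$, $1-2s$, and $1-2s-2\gamma$. The last is the smallest, so their
largest modulus is $\max\{1-2\gamma,\,1-2s,\,2s+2\gamma-1\}$. The middle entry
can be dropped by Eq.~(\ref{eq:lower}).
\end{proof}

\subsubsection{Optimal parameters and comparison with the reversible walk}

With $w=1-s-p/2$, define
\begin{align}
\gamma_-&=\frac{(1-p)^2+q^2-(1-g)^2}{2(1-p)},&
\gamma_+&=\frac{(g-p)^2+q^2}{2(g-p)},\label{eq:gpm}\\
\gamma_1&=\min\Big\{\gamma_0,\ \frac{1+p-\sqrt{(1-p)(1-5p)+4q^2}}4\Big\},&
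\gamma_2&=\frac{3w+\sqrt{w^2-2q^2}}4,\label{eq:g12}
\end{align}
where $\gamma_0=(p^2+q^2)/(2p)$. Under~(\ref{eq:H}) both square roots are real.
Since $|d|\le s\le\alpha-s$, Eq.~(\ref{eq:pq}) also gives
\begin{equation}
\gamma_0=sS+\frac{d^2}sC\le s,\qquad
\gamma_+=(\alpha-s)S+\frac{d^2}{\alpha-s}C\le\alpha-s .
\label{eq:small}
\end{equation}

\begin{theorem}\label{th:relax}
Assume~(\ref{eq:H}).

(i) For given $\alpha$ and $\Omega$, the minimum of $\tilde\eta$ is
$1-\frac\alpha2(1-\cos\theta_2+\sin\theta_2)$. It is attained exactly at
\begin{equation}
\delta=\delta'=\pm1,\qquad\gamma=\frac\alpha2\sin\frac{2\pi}\Omega .
\label{eq:opt}
\end{equation}
There $\tilde\tau\sim\Omega/(\pi\alpha)$ as $\Omega\to\infty$, whereas
$\tau\sim\Omega^2/(2\pi^2\alpha)$. For fixed biases, a best flip rate is
$\gamma=q$ if $q\ge p$, and $\gamma=\gamma_0$ if $q<p$.

(ii) The inequality $\tilde\tau\le\tau$ holds if and only if
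$\gamma_-\le\gamma\le\gamma_+$.

(iii) The value of $\tilde\eta$ is $|\tl_1^-|$ for $\gamma\le\gamma_1$, it is
$|\tl_2^+|$ for $\gamma_1\le\gamma\le\gamma_2$, and it is
$|\tl_{\Omega/2+1}^-|$ for $\gamma\ge\gamma_2$.
\end{theorem}

\begin{proof}
The last entry in Eq.~(\ref{eq:three}) is at most $2\alpha-1\le0$ when
$\gamma\le\alpha-s$. It can therefore be ignored at $\gamma=q$, at
$\gamma=\gamma_0$, and for $\gamma\le\gamma_+$.

(i) By Eq.~(\ref{eq:lower}), $\tilde\eta\ge1-p-q$. If $q>0$ and $\gamma\ne q$
the inequality is strict, because then $\re\sqrt{\gamma^2-q^2}>\gamma-q$. If
$\gamma=q\ge p$, Eq.~(\ref{eq:three}) gives equality. The sum
$p+q=s(1-\cos\theta_2)+|d|\sin\theta_2$ is largest exactly when
$s=|d|=\alpha/2$, that is, when $\delta=\delta'=\pm1$, and there $q\ge p$. This
proves all of (i) except the claim for fixed biases with $q<p$. In that case
$q\le\gamma_0\le p$ and $\gamma_0^2-q^2=(p-\gamma_0)^2$, so $\rho=1-2\gamma$ at
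$\gamma=\gamma_0$. This is a minimum of $\tilde\eta$, since $1-2\gamma$ is
decreasing and $\rho$ is nondecreasing for $\gamma\ge q$.

For (ii) and (iii) we use the characteristic polynomial of $\M_2$,
\begin{equation}
\chi(\lambda)=(\lambda-\mu)^2-\gamma^2+q^2
=(1-p-\lambda)(1-p-2\gamma-\lambda)+q^2,
\end{equation}
where $\mu=1-p-\gamma$ satisfies $0\le\mu\le\rho$. Note that $\chi$ is linear
in $\gamma$. For $r>0$, the Schur--Cohn--Jury test~\cite{Jury} reads
\begin{equation}
\rho\le r\quad\Longleftrightarrow\quad
\chi(0)\le r^2\ \text{ and }\ \chi(r)\ge0 .
\label{eq:test}
\end{equation}
Indeed, the two conditions are necessary, because $\chi(0)$ is the product of
the roots and no real root exceeds $\rho$. Conversely, they give
$2\mu r=r^2+\chi(0)-\chi(r)\le2r^2$, so $r\ge\mu$. For real roots
$\chi(r)\ge0$ then means $r\ge\rho$, and for nonreal roots
$\rho^2=\chi(0)\le r^2$.

(ii) At $r=1-g$ the two conditions in Eq.~(\ref{eq:test}) are
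$\gamma\ge\gamma_-$ and $\gamma\le\gamma_+$. When they hold, $\mu\le1-g$ gives
$\gamma\ge g-p\ge g/2$. Hence $1-2\gamma\le1-g$ as well, and
Eq.~(\ref{eq:three}) gives the claim.

(iii) Take first $r=1-2\gamma$. Then
\begin{equation}
\chi(r)=2p(\gamma_0-\gamma),\qquad
r^2-\chi(0)=4\gamma^2-2(1+p)\gamma+2p-p^2-q^2 .
\label{eq:quad}
\end{equation}
Each of the inequalities $\rho\le r$ and $\gamma\le\gamma_0$ forces $r>0$, by
Eqs.~(\ref{eq:lower}) and~(\ref{eq:small}), so the test applies. The quadratic
in Eq.~(\ref{eq:quad}) decreases for $\gamma\le\gamma_0\le1/4$, and its smaller
root is the second entry in the definition of $\gamma_1$. Thus
$\rho\le1-2\gamma$ exactly when $\gamma\le\gamma_1$.

Take next $r=2s+2\gamma-1$, so that $r-\mu=3\gamma-2w$. The inequality
$\rho\le r$ requires $\gamma\ge2w/3>1/4\ge q$. In this range the roots are real
and $r\ge\mu$, so $\rho\le r$ is equivalent to
$\chi(r)=(3\gamma-2w)^2-\gamma^2+q^2\ge0$. This convex quadratic in $\gamma$ is
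negative at $2w/3$, and its larger root is $\gamma_2$. Thus
$\rho\le2s+2\gamma-1$ exactly when $\gamma\ge\gamma_2$. Since
$\gamma_1\le1/4<\gamma_2$, the claim follows from Eq.~(\ref{eq:three}).
\end{proof}

\subsection{Asymptotic variance}

As in Ref.~\cite{SH}, the observables are real functions of the position alone,
$f=\sum_kf_ke_k$. Let $\tilde V$ be the maximum of $v(f,\tT)/\mathrm{var}[f]$
over nonconstant $f$ of this kind.

\begin{theorem}\label{th:var}
Let $\Omega\ge3$, $0<\alpha<1$, and $s>0$. Then
\begin{equation}
v(f,\tT)=\sum_{k=2}^\Omega|f_k|^2\Big(\frac2{G_k}-1\Big),\qquad
G_k=p_k+\frac{q_k^2}{p_k+2\gamma},
\label{eq:var}
\end{equation}
and $\tilde V=2/G_2-1$, attained by $\cos j\theta_2$ and $\sin j\theta_2$.
Within the range $0<s\le\alpha/2$, we have $\tilde V\le V$ if and only if
\begin{equation}
\gamma\le\gamma_{\rm v}\equiv\frac{d^2}{\alpha-s}C-sS .
\label{eq:gv}
\end{equation}
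The minimum of $\tilde V$ in this range is $2/\alpha-1$, attained exactly at
$\delta=\delta'=\pm1$ and $\gamma=0$.
\end{theorem}

\begin{proof}
For $k\ge2$ the determinant of $\I-\M_k$ is $p_k(p_k+2\gamma)+q_k^2>0$, and the
upper left entry of its inverse is $1/G_k$. Equation~(\ref{eq:poisson}),
applied to the sum of these blocks, gives Eq.~(\ref{eq:var}). With
$x=1-\cos\theta_k\in(0,2]$ we have $p_k=sx$ and $q_k^2=d^2x(2-x)$, so
\begin{equation}
2s-G_k=(2-x)\Big(s-\frac{d^2}{s+2\gamma/x}\Big).
\label{eq:mono2}
\end{equation}
Both factors are nonnegative and nonincreasing in $x$. Hence $G_k\ge G_2$, and
$\mathrm{var}[f]=\sum_{k\ge2}|f_k|^2$ gives $\tilde V=2/G_2-1$ with the stated
maximizers.

Now let $s\le\alpha/2$. The inequality $\tilde V\le V$ says that $G_2\ge g$, or
$q^2\ge(g-p)(p+2\gamma)$. By Eq.~(\ref{eq:pq}) this is Eq.~(\ref{eq:gv}).
Finally, Eq.~(\ref{eq:mono2}) gives $G_2\le2s\le\alpha$. Since $x<2$ at $k=2$,
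equality holds throughout exactly when $\gamma=0$ and $|d|=s=\alpha/2$.
\end{proof}

Four particular flip rates are discussed in Ref.~\cite{SH}: $\gamma=0$ (TCV),
$s$ (SH$_1$), $1/2$ (SH$_2$), and $\alpha-s$ (SH$_3$). Under~(\ref{eq:H}) the
last three are at least $s$, while $\gamma_{\rm v}<s$, so they never improve
the worst-case variance. The TCV rate strictly improves it exactly when
$\gamma_{\rm v}>0$, and is optimal at $\delta=\delta'=\pm1$. None of the four
attains the minimal relaxation time, because the rate in Eq.~(\ref{eq:opt})
lies strictly between $0$ and $s$.

\section{Summary and Discussion}
\label{sec:sum}

The results of Sakai and Hukushima on the ring have been derived from the
block~(\ref{eq:block}). Its trace and determinant give the relaxation time, and
one entry of $(\I-\M_k)^{-1}$ gives the asymptotic variance. In both cases the
ordering of the modes, Eqs.~(\ref{eq:mono1}) and~(\ref{eq:mono2}), rests only
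on the nonnegativity of the transition probabilities. The regions of
improvement under~(\ref{eq:H}) come from inequalities linear in $\gamma$,
which explains why their boundaries contain no square roots.

By Theorem~\ref{th:spec} the chain with the fastest relaxation is not
diagonalizable, and the chain with the smallest worst-case variance has
$\gamma=0$ and is not irreducible. The proofs apply at both points without a
limiting argument. They do rely on translation invariance, and we make no claim
for nonuniform target distributions.

\appendix

\section{Verification of the variance formula}
\label{app:var}

Let $\mathsf{Z}$ be the inverse of $\I-\mathsf{P}$ on the invariant subspace
containing $f$. By stationarity,
\begin{equation}
L\,\mathrm{var}\Big[\frac1L\sum_{n=1}^Lf(X^{(n)})\Big]
=2\sum_{n=0}^{L-1}\Big(1-\frac nL\Big)\langle f,\mathsf{P}^nf\rangle
-\langle f,f\rangle .
\end{equation}
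On that subspace, telescoping gives
$\sum_{n=0}^{L-1}(1-n/L)\mathsf{P}^n
=\mathsf{Z}-L^{-1}(\mathsf{P}-\mathsf{P}^{L+1})\mathsf{Z}^2$.
Powers of a stochastic matrix are bounded, so Eq.~(\ref{eq:poisson}) follows as
$L\to\infty$.

\section{Spectral decomposition of the blocks}
\label{app:spec}

Put $D_k=\gamma^2-q_k^2$. If $D_k\ne0$, Eq.~(\ref{eq:square}) shows that
\begin{equation}
\mathsf{E}_k^\pm=\frac12\Big(\I\pm\frac{\N_k}{\sqrt{D_k}}\Big)
\end{equation}
are complementary projections with
$\M_k=\tl_k^+\mathsf{E}_k^++\tl_k^-\mathsf{E}_k^-$. Their nonzero columns and
rows are the right and left eigenvectors. If $D_k=0$ and $\gamma=0$, the block
is scalar. If $D_k=0$ and $\gamma>0$, Eq.~(\ref{eq:square}) is already the
Jordan decomposition, as in Ref.~\cite{MBE}, with Jordan chain $e_k$,
$(\gamma+iq_k\varepsilon)e_k$.

When $\gamma q_kD_k\ne0$, the numbers $A_k^\pm=(\gamma\mp\sqrt{D_k})/q_k$ have
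product $1$, so the upper left entry of $\mathsf{E}_k^\pm$ equals
$1/[1-(A_k^\pm)^2]$. Taking this entry of $2(\I-\M_k)^{-1}-\I$ yields
\begin{equation}
\frac2{G_k}-1=\sum_\pm\frac1{1-(A_k^\pm)^2}\,\frac{1+\tl_k^\pm}{1-\tl_k^\pm}.
\end{equation}
This identifies Eq.~(\ref{eq:var}) with the form of the variance used in
Ref.~\cite{SH}.

\section{Explicit boundaries for cases (A) and (B)}
\label{app:cases}

Let $\alpha=1/2$ and let $\Omega\ge6$ be even. In case (A), $s=1/4$ and
$d=\delta/4$. Substitution in Eqs.~(\ref{eq:gpm}), (\ref{eq:g12}),
and~(\ref{eq:gv}) gives
\begin{align}
\gamma_-&=\frac S2+\frac{S(\delta^2C-S)}{4(1+C)},\qquad
\gamma_+=\gamma_0=\frac{S+\delta^2C}4,\qquad
\gamma_{\rm v}=\frac{\delta^2C-S}4,\\
\gamma_1&=\min\bigg\{\gamma_0,\ \frac14\Big(1+\frac S2\Big)
-\frac14\sqrt{\Big(1-\frac S2\Big)\Big(1-\frac{5S}2\Big)+\delta^2SC}\bigg\},
\label{eq:A1}\\
\gamma_2&=\frac9{16}\Big(1-\frac S3\Big)
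+\frac3{16}\sqrt{\Big(1-\frac S3\Big)^2-\frac89\delta^2SC}.
\label{eq:A2}
\end{align}
In case (B) with $\delta>-1$, we have $s=d=(1+\delta)/8$, $p=(1+\delta)S/4$,
and $w=1-(1+\delta)(1+S)/8$. Then
\begin{align}
\gamma_-&=\frac{2S}{4-(1+\delta)S}\Big[C+\Big(\frac{3-\delta}4\Big)^2\Big],
\label{eq:B1}\\
\gamma_+&=\frac{3-\delta}8\Big[S+\Big(\frac{1+\delta}{3-\delta}\Big)^2C\Big],
\qquad
\gamma_{\rm v}=\frac{1+\delta}8\Big(\frac{1+\delta}{3-\delta}C-S\Big),\\
\gamma_1&=\frac{1+p}4-\frac14\sqrt{(1+p)^2-\frac{(1+\delta)(7-\delta)}4S},
\qquad
\gamma_2=\frac{3w}4+\frac14\sqrt{w^2-\frac{(1+\delta)^2}8SC}.
\end{align}
No minimum is needed in this $\gamma_1$, because at $\gamma=\gamma_0=s$ the
quadratic in Eq.~(\ref{eq:quad}) equals $-2s(1-2s)(1-2S)<0$.

These curves agree with those in the arXiv version of Ref.~\cite{SH}, with
three exceptions. Its counterpart of Eq.~(\ref{eq:A1}) has $1-S/2$ in place of
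$1+S/2$. Its counterpart of Eq.~(\ref{eq:A2}) has a minus sign before the
square root, and a coefficient equivalent to $2/9$ in place of $8/9$. Its
counterpart of Eq.~(\ref{eq:B1}) has $4S$ in place of $2S$. The need for these
corrections can be checked at $\delta=1$. There (A) and (B) are the same chain,
and in each of the three instances the printed expressions for the two cases
disagree, while the expressions above coincide.

\end{document}
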